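\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lmma}[thrm]{Lemma}
\newtheorem{crly}[thrm]{Corollary}
\newtheorem{remk}[thrm]{Remark}
\def\bbr{{\mathbb R}}
\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\ii{{\mathrm i}}
\def\wX{\widetilde X}
\def\calC{{\mathcal C}}
\def\calN{{\mathcal N}}
\def\calR{{\mathcal R}}
\def\calY{{\mathcal Y}}

\begin{document}

\title{\bf Sharp minimax estimation of the jump density of a noisy L\'evy process via two-scales characteristic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The L\'evy density is estimated, on a compact interval away from the origin, from observations with i.i.d.\ microstructure noise of variance at most $\varrho^2$. The horizon $T$ grows and the time step is $\delta=o((\log T)^{-10})$. We consider Sobolev classes of order $s$ and radius $L$, with bounded fourth moments, in which the small jumps are no more active than those of a given subordinated Brownian motion with unbounded exponent $\Psi$. The minimax weighted $L^2$ risk is shown to be of order $u_T^{-2s}$, where $u_T$ solves $u^{2s+1}e^{4A(u)}=T$ and $A(u)=\varrho\sqrt{2\delta}\int_0^u\sqrt{\Psi(v)}\,dv$. The noise leaves the classical rate intact if and only if $A(u_T)$ is bounded. If $A(u_T)\to\infty$, the risk is asymptotically equal to $L^2u_T^{-2s}$. The upper bound is attained by a two-scales estimator with optimal averaging weights. The lower bound rests on an estimate for the nonlinear filter of a subordinated Brownian motion. When $A(u_T)\to\infty$ and the noise is Gaussian, the same constant is locally minimax at a Normal Inverse Gaussian process. At a Variance Gamma process, for $\delta=T^{-\gamma}$ with $0<\gamma<2/(2s+1)$, the local minimax risk is smaller by exactly the factor $2^{-s}$.
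\end{abstract}

\section{Introduction}

In this paper, we determine how accurately the jump density of a L\'evy process can be estimated when its observations carry an additive microstructure noise. Our starting point is \cite{FLL}. They model a log price as a pure-jump subordinated Brownian motion (SBM) plus noise, and they adapt the two-scales method of \cite{ZMA} to estimate its volatility $\sigma$ and a kurtosis parameter $\kappa$.\footnote{The $o(T^{-1})$ mean-squared errors reported there are not used here. For $\sigma^2$, their Proposition 4.5 omits the term $3\sigma^4\kappa/T$ of their Theorem 4.3, which the bias correction does not cancel.} The purpose of $\kappa$ is to quantify the risk of extreme returns. But $\sigma$ and $\kappa$ carry only two moments of the L\'evy measure. How often jumps of a given size occur is described by the L\'evy density, and it is natural to ask how much of this function survives the noise.

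The difficulty comes from the interaction of the noise with the small jumps. To measure a jump, one averages the observations on each side of it. A long average removes the noise but picks up small jumps, and a short one does the opposite. When the background is Brownian, the best average is given by the Kalman filter. When it is a pure-jump process, the optimal filter is nonlinear and has no closed form, so it is not clear in advance that averaging is the right thing to do.

Without noise, the estimation of the L\'evy density is well understood. See \cite{FLH} for continuous records, \cite{CGC} and \cite{DM} for high-frequency data, and \cite{NR} and \cite{KR} for low and arbitrary frequencies. With noise, the closest work is \cite{Vetter}. He extends the pre-averaging method of \cite{JLMPV} to estimate the distribution function of the L\'evy measure, and obtains the same asymptotic behavior as in the absence of noise. \cite{Bull} uses characteristic functions of pre-averaged increments to estimate a time change. The information bounds of \cite{GJ} and \cite{Reiss} concern the volatility of continuous processes. We are not aware of a published minimax rate for the L\'evy density of a noisy pure-jump process, nor of an exact constant.

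Let $\delta$ be the time step, $T$ the horizon, $\varrho^2$ the variance of the noise, and $\Psi$ the characteristic exponent of an SBM that bounds the activity of the small jumps. We show that the effect of the noise is governed by the function
\begin{equation}\label{A}
 A(u):=\varrho\sqrt{2\delta}\int_0^u\sqrt{\Psi(v)}\,dv .
\end{equation}
Roughly speaking, the noise acts on the jump sizes as a measurement error with characteristic function $e^{-2A(u)}$. For smoothness $s$, the highest usable frequency is the root $u_T$ of
\begin{equation}\label{uT}
 u^{2s+1}e^{4A(u)}=T .
\end{equation}
Suppose that $\Psi$ is unbounded and $\delta(\log T)^{10}\to0$. Our main result, Theorem \ref{Main}, concerns a Sobolev class of radius $L$ with bounded fourth moments. It states that the minimax risk is of order $u_T^{-2s}$, and that it is asymptotically equal to $L^2u_T^{-2s}$ whenever $A(u_T)\to\infty$. As in \cite{BT}, the exact constant is due to a dominating bias. The work lies in identifying the exponent $4A$, together with its numerical factor.

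The upper bound is attained by a two-scales estimator. We compare the characteristic functions of pre-averaged increments across a short and a long gap. In their ratio the noise cancels exactly, whatever its law. The choice of the averaging weights is a variational problem whose value is $A(u)$.

The main step is to show that no nonlinear procedure improves on this exponent. We prove an upper bound for the Fourier transform of the optimal filter of a noisy SBM (Theorem \ref{Filter}), and here the subordination is essential. Given the random clock, the model is Gaussian. The likelihood then splits into a factor that increases with the clock and a factor that decreases with it, and the correlation inequality of \cite{Harris} removes the data from the bound. What remains is a Feynman--Kac expectation. We estimate it as in the theory of Schr\"odinger eigenfunctions (\cite{Agmon}, \cite{CS}), where (\ref{A}) is known as the Agmon distance.

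Finally, we study shrinking neighborhoods of a fixed SBM, under Gaussian noise and with $A(u_T)\to\infty$ (Theorem \ref{Local}). The two leading examples of \cite{FLL} turn out to behave differently. At a Normal Inverse Gaussian (NIG) process, the constant of Theorem \ref{Main} cannot be improved, even if the central process is known. At a Variance Gamma (VG) process it can, because small jumps can be detected one at a time. For $\delta=T^{-\gamma}$ with $0<\gamma<2/(2s+1)$, discarding the windows that contain such a jump multiplies the constant by $2^{-s}$, and this is optimal. All our estimators are tuned using $\Psi$, $\varrho$ and $s$. Adaptation to these quantities is not treated.

Section \ref{Model} describes the model and the risk. Section \ref{Est} constructs the estimators and selects their weights. Section \ref{Info} contains the filtering bound and the minimax theorems, which Section \ref{Ex} makes explicit for the NIG and VG models. The longer proofs are collected in the Appendix.

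\section{The model, the sampling scheme, and the risk}\label{Model}

Let $X$ be a L\'evy process with finite fourth moment, L\'evy measure $\nu$ and Gaussian coefficient $\sigma_X^2\ge0$. Thus $\bbe e^{\ii vX_t}=e^{-t\psi(v)}$, where
\[
 \psi(v)=-\ii v\,\bbe X_1+\frac{\sigma_X^2v^2}{2}+\int(1-e^{\ii vx}+\ii vx)\,\nu(dx).
\]
Let $\mu$ be the finite measure $x^2\nu(dx)$ plus an atom of mass $\sigma_X^2$ at the origin. With the convention $\mathcal F\mu(v)=\int e^{\ii vx}\mu(dx)$, we have $\psi''=\mathcal F\mu$. The observations are
\[
 \wX_i=X_{i\delta}+\varepsilon_i,\qquad i=0,\dots,n,\qquad T=n\delta,
\]
where the $\varepsilon_i$ are i.i.d.\ and independent of $X$. Throughout the paper,
\begin{equation}\label{Scheme}
 T\to\infty\qquad\text{and}\qquad\delta(\log T)^{10}\to0 .
\end{equation}

The activity of the small jumps is measured against a reference SBM $X^0_t=W(\tau_t)$. Here $W$ is a standard Brownian motion and $\tau$ is an independent subordinator, with drift $d\ge0$ and L\'evy measure $\Pi$. The volatility is absorbed into $\tau$. The exponent of $X^0$ is
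\[
 \Psi(v)=\frac{dv^2}{2}+\int_0^\infty(1-e^{-v^2y/2})\,\Pi(dy),
\]
and \emph{we assume that $\Psi$ is unbounded}. The pure-jump case is $d=0$. For the VG model of \cite{MCC} and the NIG model of \cite{BN}, respectively,
\begin{equation}\label{VGNIG}
 \Psi(v)=\frac1\kappa\log\Big(1+\frac{\kappa\sigma^2v^2}{2}\Big),\qquad
 \Psi(v)=\frac{\sqrt{1+\kappa\sigma^2v^2}-1}{\kappa}.
\end{equation}

Fix a nondegenerate compact interval $D$ and a bounded open interval $U\supset D$ whose closure does not contain $0$. Fix also $s,L,\varrho>0$ and $M>\max\{2\Psi(1),3\varrho^4\}$. Write $\|\cdot\|$ for the norm of $L^2(\bbr)$, and put $|f|_s^2=(2\pi)^{-1}\int|v|^{2s}|\mathcal Ff(v)|^2dv$. Let $\calC$ be the class of laws of $(X,\varepsilon)$ such that:
\begin{enumerate}
\item[(i)] $\operatorname{Re}\psi(v)\le\Psi(v)+M$ for all $v$;
\item[(ii)] $|\bbe X_1|$, $\mu(\bbr)$ and $\int x^2\mu(dx)$ are at most $M$;
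\item[(iii)] on $U$, the measure $\mu$ has a density $m=f_0+f$, where $f_0$ and $f$ are functions on $\bbr$ with $|f|_s\le L$ and $\|f\|+\|f_0\|+|f_0|_{s+1}\le M$;
\item[(iv)] $\bbe\varepsilon_0=0$, $\bbe\varepsilon_0^2\le\varrho^2$ and $\bbe\varepsilon_0^4\le M$.
\end{enumerate}
Members of $\calC$ need not be symmetric or subordinated. The smoother term $f_0$ is allowed so that, if $\bbe\tau_1^2<\infty$ and $M$ is large, $\calC$ contains $X^0$ and its perturbations. The function $m$ is $x^2$ times the L\'evy density, and the minimax risk is
\[
 \calR_T(\calC):=\inf_{\hat m}\sup_{\calC}\bbe\int_D(\hat m(x)-m(x))^2dx .
\]

Recall $A$ and $u_T$ from (\ref{A}) and (\ref{uT}). For a frequency $u$, we set
\begin{equation}\label{Scales}
 a:=\varrho u\sqrt{\delta\Psi(u)},\qquad \bar a:=1+a,\qquad k_u:=\frac{\varrho u}{\sqrt{\delta\Psi(u)}},\qquad t:=k_u\delta,
\end{equation}
so that $t\Psi(u)=\varrho^2u^2/k_u=a$. A window of $k_u$ observations therefore balances the small jumps against the noise. Below, $C$ denotes constants that may depend on all fixed parameters, but not on $T$ or on the member of $\calC$.

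\begin{lmma}\label{Basic}
For $c\ge1$ and $u>0$,
\begin{equation}\label{Scaling}
 \Psi(u)\le\Psi(cu)\le c^2\Psi(u),\qquad cA(u)\le A(cu)\le c^2A(u),\qquad \frac a{\sqrt2}\le A(u)\le\sqrt2\,a .
\end{equation}
If $u\asymp u_T$, then $a=O(\log T)$, $\bar a^3=o(u)$, $t=o(a)$, $1/k_u\le Ct$, and each of $1/k_u$, $u/k_u$ and $\delta\Psi(u)$ tends to $0$.
\end{lmma}

\noindent\textbf{Proof.} On $(0,\infty)$, $\Psi$ is increasing and $\Psi(v)/v^2$ is nonincreasing. This gives (\ref{Scaling}). For large $T$ we have $u_T\ge1$, and hence $4A(u_T)\le\log T$. Moreover, either $u_T^{2s+1}\ge\sqrt T$, or $\frac12\log T\le4A(u_T)\le C\sqrt\delta\,u_T^2$. In both cases $u_T/(\log T)^3\to\infty$, by (\ref{Scheme}). The other claims follow from $t=a/\Psi(u)\ge\varrho\sqrt{\delta/\Psi(1)}$, $u/k_u=a/(\varrho^2u)$ and $\delta\Psi(u)=a^2/(\varrho u)^2$. \hfill$\Box$

\section{Two-scales estimators of the L\'evy density}\label{Est}

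\subsection{Exact cancellation of the noise}

Let $p_0,\dots,p_{k-1}\ge0$ be weights with sum one, and put $w_l=\sum_{j\ge l}p_j$. Let $q:\bbr^k\to[0,1]$ be invariant under adding a constant to all of its arguments. For a gap $J\ge1$, define
\[
 Z_{i,J}=\sum_{j=0}^{k-1}p_j(\wX_{i+J+j}-\wX_{i-j}),\qquad
 Q_{i,J}=q(\wX_i,\dots,\wX_{i-k+1})\,q(\wX_{i+J},\dots,\wX_{i+J+k-1}).
\]
The variable $Z_{i,J}$ is the increment of $X$ across the gap, plus a function of the noise and of the increments inside the two windows. The variable $Q_{i,J}$ depends only on the latter. By independence,
\[
 \varphi_J(v):=\bbe\big[Q_{i,J}e^{\ii vZ_{i,J}}\big]=b(v)e^{-J\delta\psi(v)},
\]
where $b$ does not depend on $J$. Therefore, for $K>1$ and wherever $b\ne0$,
\begin{equation}\label{TwoScale}
 \psi''=\frac{(\log\varphi_1)''-(\log\varphi_K)''}{(K-1)\delta},\qquad
 (\log\varphi_J)''=\frac{\varphi_J''}{\varphi_J}-\Big(\frac{\varphi_J'}{\varphi_J}\Big)^2 .
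\end{equation}
For $k=1$, $q\equiv1$ and $v=0$, this is the identity behind the two-scales estimator of the variance. The use of the second derivative follows \cite{NR}.

Fix $\eta\in(0,1/3]$ and a cut-off $u$, and set $K=1+\lceil\eta k_u\rceil$ and $R=t^{1/4}\bar a$. Let $\hat\varphi_J(v)$ be the average of $Q_{i,J}e^{\ii vZ_{i,J}}$ over all available $i$. For $r=1,2$, let $\hat g_{J,r}$ be the projection of $\hat\varphi_J^{(r)}/\hat\varphi_J$ onto the disc $\{|z|\le R^r\}$, with $\hat g_{J,r}=0$ if the denominator vanishes. Let $\chi:\bbr\to[0,1]$ be smooth and even, equal to $1$ on $[-1+\eta,1-\eta]$, and supported in $[-1,1]$. The estimator is
\begin{equation}\label{Estimator}
 \hat m(x)=\operatorname{Re}\frac1{2\pi}\int e^{-\ii vx}\chi(v/u)\,
 \frac{(\hat g_{1,2}-\hat g_{1,1}^2)(v)-(\hat g_{K,2}-\hat g_{K,1}^2)(v)}{(K-1)\delta}\,dv .
\end{equation}

\subsection{Optimal selection of the weights}

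Take $q\equiv1$. The variance of (\ref{Estimator}) is driven by $|b(u)|^{-2}$, and each of the two windows contributes to $-\log|b(u)|$ at most about
\begin{equation}\label{Cost}
 \mathcal A(p):=\delta\sum_{l=1}^{k-1}\Psi(uw_l)+\frac{\varrho^2u^2}2\sum_{j=0}^{k-1}p_j^2 .
\end{equation}
Since $p_j=w_j-w_{j+1}$, this is a potential energy plus a kinetic energy, and we choose the weights to balance the two. Let $N=\lceil1/\eta\rceil$ and
\begin{equation}\label{Weights}
 n_l=\Big\lceil\frac{\varrho u}{N\sqrt{2\delta\Psi(ul/N)}}\Big\rceil,\qquad l=1,\dots,N .
\end{equation}
The first $n_N$ weights are set to $1/(Nn_N)$, the next $n_{N-1}$ to $1/(Nn_{N-1})$, and so on. Thus $k=\sum_ln_l$.

\begin{prop}\label{Upper}
Let $u\asymp u_T$, $q\equiv1$, and let the weights be given by (\ref{Weights}). Then, for large $T$ and uniformly over $\calC$,
\begin{equation}\label{UB}
 \Big(\bbe\int_D(\hat m-m)^2\Big)^{1/2}\le\frac L{((1-\eta)u)^s}+\frac C{u^{s+1}}+C\sqrt{\frac uT}\;e^{2(1+6\eta)A(u)} .
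\end{equation}
\end{prop}

\begin{remk}\rm
Suppose that $\Psi$ is regularly varying with index $\alpha$. The weights (\ref{Weights}) then discretize a profile with $w'\propto-w^{\alpha/2}$. This is $w(x)=(1-x)_+^{2/(2-\alpha)}$ for $\alpha<2$, and $w(x)=e^{-x}$ for $\alpha=2$. Flat local averages correspond to $\alpha=0$, whereas the NIG model calls for linearly decreasing weights $p_j$.
\end{remk}

\subsection{Discarding the windows that contain a jump}\label{SecVG}

Suppose that $\Pi\ne0$ and $\bbe\tau_1^2<\infty$. Let $\calN_T$ be the following shrinking neighborhood of $X^0$: the noise is $\mathcal N(0,\varrho^2)$, and
\begin{equation}\label{Nbhd}
 \psi(v)=\Psi(v)+\int(1-e^{\ii vx})\frac{f(x)}{x^2}\,dx,\qquad
 \operatorname{supp}f\subset D,\quad|f|_s\le L,\quad\|f\|_\infty\le u_T^{-s/2}.
\end{equation}
The L\'evy density of $X^0$ is $\int(2\pi y)^{-1/2}e^{-x^2/2y}\,\Pi(dy)$, which is positive and smooth away from $0$. Hence, for large $T$, (\ref{Nbhd}) is a L\'evy exponent, and $\calN_T\subset\calC$ if $M$ is large enough.

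Now let $X^0$ be a VG process and let $\delta=T^{-\gamma}$, with $0<\gamma<2/(2s+1)$. For $u\asymp u_T$ we then have $a\asymp\Psi(u)\asymp\log T$ (see Section \ref{Ex}), so that $t\asymp1$. We use a smooth version of thresholding (cf.\ \cite{Mancini}). Fix an integer $N$ with $N\ge8t/\kappa$ for all large $T$. Let $k$ be the smallest multiple of $2N$ with $k\ge k_u$, and let $p_j=1/k$. Divide a window into $N$ consecutive blocks of $\ell=k/N$ observations. Let $\Gamma_l$ be $\ell^{-1/2}$ times the difference between the sums of the observations in the two halves of the $l$th block, and set
\begin{equation}\label{Quiet}
 q=\exp\Big(-\frac12\sum_{l=1}^N\Gamma_l^2\Big).
\end{equation}

\begin{prop}\label{UpperVG}
In this VG setting, with $u\asymp u_T$, the bound (\ref{UB}) holds uniformly over $\calN_T$ with $e^{\sqrt2(1+6\eta)A(u)}$ in place of $e^{2(1+6\eta)A(u)}$.
\end{prop}

\section{Information bounds and minimax risk}\label{Info}

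\subsection{The filter of a noisy subordinated Brownian motion}

To measure a jump, one must locate the process just before and just after it. The next result bounds the accuracy with which any method can do so. Its first inequality matches the attenuation $e^{-A(u)}$ of one optimally weighted window.

\begin{thrm}\label{Filter}
Let $u\asymp u_T$ be such that $a\to\infty$. Fix $\eta\in(0,1/3]$ and $z\ge2$, and put $N=\lceil6/\eta\rceil$, $\zeta=z/u^2$ and $k=\lceil12N^2k_u\rceil$. Let $\bar\tau$ be a subordinator, possibly depending on $T$, whose jumps are at most $\zeta$. Suppose that the exponent $\bar\Psi$ of $W(\bar\tau)$ satisfies
\begin{equation}\label{Clock}
 \bar\Psi\le\Psi,\qquad\text{and}\qquad\bar\Psi(v)\ge(1-1/N)\Psi(v)\quad\text{for }v\ge u/N .
\end{equation}
Let $S_j=W(\bar\tau_{j\delta})$, and let $\calY$ be generated by $S_j+\varepsilon_j$, $1\le j\le k$, with $\mathcal N(0,\varrho^2)$ noise. Then, for large $T$ and all $|v|\ge u$,
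\begin{align}
 \bbe\big|\bbe[e^{\ii vS_k}\mid\calY]\big|^2&\le e^{-2(1-\eta)A(u)},\label{F1}\\
 \bbe\big|\bbe[e^{\ii vS_k}\mid\calY,\bar\tau]\big|^2&\le e^{-\sqrt2(1-\eta)A(u)} .\label{F2}
\end{align}
Moreover, $\bbp(|S_k|>a^2/(4u))\le2e^{-6a}$.
\end{thrm}

\subsection{The minimax risk}

\begin{thrm}\label{Main}
Let $\Psi$ be the unbounded exponent of an SBM, and assume (\ref{Scheme}). Then $\calR_T(\calC)\asymp u_T^{-2s}$. If, in addition, $A(u_T)\to\infty$, then
\[
 \calR_T(\calC)=(1+o(1))\,L^2u_T^{-2s}.
\]
\end{thrm}

Let $u_0=T^{1/(2s+1)}$. Since $u_T=u_0e^{-4A(u_T)/(2s+1)}$, it follows from (\ref{Scaling}) that $A(u_T)$ is bounded if and only if $A(u_0)$ is bounded. This gives the exact sampling frequency at which the noise stops affecting the rate.

\begin{crly}\label{Free}
Under the assumptions of Theorem \ref{Main}, $\calR_T(\calC)\asymp T^{-2s/(2s+1)}$ if and only if $\delta u_0^2\Psi(u_0)=O(1)$.
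\end{crly}

\subsection{The local minimax risk}

The least favorable processes in the proof of Theorem \ref{Main} change with $T$. The next result instead concerns the neighborhood (\ref{Nbhd}) of a fixed SBM. Here the estimator may use both the law of $X^0$ and the law of the noise.

\begin{thrm}\label{Local}
Assume (\ref{Scheme}), and suppose that $\Psi$ is unbounded, $\Pi\ne0$, $\bbe\tau_1^2<\infty$ and $A(u_T)\to\infty$. Let $\rho_T=\calR_T(\calN_T)/(L^2u_T^{-2s})$.
\begin{enumerate}
\item[(a)] We have $2^{-s}\le\liminf\rho_T\le\limsup\rho_T\le1$.
\item[(b)] If $\Psi$ is regularly varying at infinity with index $\alpha>0$, then $\rho_T\to1$.
\item[(c)] If $X^0$ is a VG process and $\delta=T^{-\gamma}$ with $0<\gamma<2/(2s+1)$, then $\rho_T\to2^{-s}$.
\end{enumerate}
\end{thrm}

The lower bound in (a) is obtained by disclosing the random clock to the statistician. In case (c), therefore, this disclosure does not reduce the risk to first order.

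\section{Explicit risks for the NIG and VG models}\label{Ex}

Let $\delta=T^{-\gamma}$, and let $\Psi$ be regularly varying with index $\alpha\in[0,2]$. Then $A(u)\sim\sqrt2\,a/(1+\alpha/2)$. If $\gamma>(2+\alpha)/(2s+1)$, Corollary \ref{Free} gives the rate $T^{-2s/(2s+1)}$.

Suppose instead that $\Delta:=2+\alpha-\gamma(2s+1)>0$. The inequality $4A(u_T)\le\log T$ yields $\log u_T\le(\gamma/(2+\alpha)+o(1))\log T$. By (\ref{uT}), $A(u_T)$ is then of exact order $\log T$, and so
\[
 \log u_T\sim\frac\gamma{2+\alpha}\log T,\qquad4A(u_T)\sim\frac\Delta{2+\alpha}\log T .
\]
If $\Psi(v)\sim c_\alpha v^\alpha$ with $\alpha>0$, Theorem \ref{Main} becomes
\[
 \calR_T(\calC)\sim L^2\Big(\frac{128\,c_\alpha\varrho^2\delta}{\Delta^2\log^2T}\Big)^{2s/(2+\alpha)} .
\]
For the two models in (\ref{VGNIG}), Theorem \ref{Local} gives
\begin{align*}
 \text{NIG, }\ \gamma<\tfrac3{2s+1}:\qquad&\calR_T(\calN_T)\sim L^2\Big(\frac{128\,\sigma\varrho^2\delta}{\sqrt\kappa\,(3-\gamma(2s+1))^2\log^2T}\Big)^{2s/3},\\
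 \text{VG, }\ \gamma<\tfrac2{2s+1}:\qquad&\calR_T(\calN_T)\sim L^2\Big(\frac{64\,\gamma\varrho^2\delta}{\kappa\,(2-\gamma(2s+1))^2\log T}\Big)^{s}.
\end{align*}
In both cases a larger $\kappa$ makes the problem easier, since it means less activity among the small jumps.

\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{Est}}

Both propositions follow from the next lemma. We drop the index $i$ from $Q_{i,J}$ and $Z_{i,J}$.

\begin{lmma}\label{Risk}
Let $u\asymp u_T$ and $k\le Ck_u$. Consider a member of $\calC$ such that, for $J\in\{1,K\}$, $r\in\{1,2\}$ and $|v|\le u$,
\[
 |\varphi_J(v)|\ge b_0,\qquad|\varphi_J^{(r)}(v)/\varphi_J(v)|\le R^r,\qquad\bbe Q_J^2\le b_1,\qquad\bbe Q_J^2Z_J^{2r}\le Cb_1t\bar a^3 .
\]
Then (\ref{UB}) holds with its last term replaced by $C\bar a^3b_0^{-1}\sqrt{ub_1/T}$.
\end{lmma}

\noindent\textbf{Proof.} The function $\hat\varphi_J^{(r)}$ is an unbiased average of at least $n/2$ stationary, $(2k+K)$-dependent terms. Hence
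\[
 \bbe|\hat\varphi_J^{(r)}-\varphi_J^{(r)}|^2\le C\,\frac tT\,\bbe Q_J^2Z_J^{2r},\qquad r=0,1,2 .
\]
Put $g_{J,r}=\varphi_J^{(r)}/\varphi_J$. We claim that
\[
 |\hat g_{J,r}-g_{J,r}|\le\frac4{|\varphi_J|}\Big(|\hat\varphi_J^{(r)}-\varphi_J^{(r)}|+R^r|\hat\varphi_J-\varphi_J|\Big).
\]
If $|\hat\varphi_J-\varphi_J|\ge|\varphi_J|/2$, this holds because the left-hand side is at most $2R^r$. Otherwise it holds for the unprojected ratio, and the projection does not increase the distance to $g_{J,r}$. Consequently,
\[
 \bbe|\hat g_{J,r}-g_{J,r}|^2\le C\,\frac tT\,\frac{b_1}{b_0^2}\,(t\bar a^3+R^{2r}).
\]
Now use $|\hat g_{J,1}^2-g_{J,1}^2|\le2R|\hat g_{J,1}-g_{J,1}|$, $R^4=t\bar a^4$, $t\le\bar a$ and $(K-1)\delta\ge\eta t$. By (\ref{TwoScale}), the fraction in (\ref{Estimator}) estimates $\psi''(v)$ with mean-squared error at most $C\bar a^6b_1/(Tb_0^2)$. Let $\mathcal K_u$ be the kernel with Fourier transform $\chi(v/u)$. Plancherel's identity gives
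\[
 \bbe\|\hat m-\mathcal K_u*\mu\|^2\le Cu\bar a^6b_1/(Tb_0^2).
\]

It remains to bound the bias. We have $\|\mathcal K_u*f-f\|\le L((1-\eta)u)^{-s}$ and $\|\mathcal K_u*f_0-f_0\|\le Cu^{-s-1}$. The difference $\mu-(f+f_0)dx$ vanishes on $U$. Outside $U$, it is the sum of a measure of bounded mass and a function of bounded $L^2$ norm. Since $\mathcal K_u(x)=u\mathcal K_1(ux)$ and $\mathcal K_1$ is a Schwartz function, the convolution of this difference with $\mathcal K_u$ is $O(u^{-s-1})$ in $L^2(D)$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{Upper}.}
By (\ref{Scaling}), $k_u/(\sqrt2N)\le n_l\le1+k_u$. Thus $k\le Ck_u$ and $p_j\le\sqrt2/k_u$. For $j$ in the group of length $n_l$, we have $w_j\le l/N$. Therefore,
\begin{align*}
 \mathcal A(p)\le\sum_{l=1}^N\Big(n_l\delta\Psi(ul/N)+\frac{\varrho^2u^2}{2N^2n_l}\Big)
 &\le\sum_{l=1}^N\frac{\varrho u}N\sqrt{2\delta\Psi(ul/N)}+N\delta\Psi(u)\\
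 &\le A(u)+\frac{\sqrt2a}N+o(1)\le(1+2\eta)A(u)+o(1).
\end{align*}
Let $\phi$ be the characteristic function of the noise. Then
\[
 \varphi_J(v)=\exp\Big(-J\delta\psi(v)-2\delta\sum_{l=1}^{k-1}\psi(vw_l)\Big)\prod_{j=0}^{k-1}|\phi(vp_j)|^2 .
\]
We have $|\phi(x)|^2\ge1-\varrho^2x^2$, and $u\max_jp_j\to0$. Using condition (i) and $t=o(a)$, we obtain, for $|v|\le u$ and large $T$,
\[
 -\log|\varphi_J(v)|\le K\delta\Psi(u)+2(1+\eta)\mathcal A(p)+CMt\le2(1+5\eta)A(u)+1 .
\]

Next we bound the derivatives. We have $|\psi''|\le M$ and, by the Cauchy--Schwarz inequality, $|\psi'|\le M+(2M\operatorname{Re}\psi)^{1/2}$. Near $0$, $|(\log\phi)'(x)|\le C|x|$ and $|(\log\phi)''(x)|\le C$. Hence
\[
 |(\log\varphi_J)'|\le Ct\sqrt{\Psi(u)}+Cu/k_u\le C\sqrt{t\bar a},\qquad|(\log\varphi_J)''|\le Ct+C/k_u\le Ct .
\]
It follows that $|\varphi_J^{(r)}/\varphi_J|\le C(t\bar a)^{r/2}$, which is $o(R^r)$ because $t=o(\bar a)$.

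Finally, by (ii) and (iv), the first four cumulants of $Z_J$ are bounded by $C(t+1/k_u)\le Ct$. So $\bbe Z_J^{2r}\le Ct\bar a^3$ for $r=1,2$. Lemma \ref{Risk} applies with $b_1=1$ and $b_0=e^{-2(1+5\eta)A(u)-1}$, and $\bar a^3\le Ce^{2\eta A(u)}$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{UpperVG}.}
Let $G$ be a standard normal vector with one coordinate for each of the $2N$ blocks in the two windows. For $c\in\{1,2\}$ we can write $Q_J^c=\bbe_G\exp(\ii\sqrt c\sum_lG_l\Gamma_l)$.

In $\Gamma_l$, the $j$th increment of $X$ inside block $l$ has coefficient $\pm\min(j,\ell-j)/\sqrt\ell$, for $j=1,\dots,\ell-1$. The coefficient vectors of the noise in the $\Gamma_l$ are orthonormal, and they are orthogonal to that of $Z_J$. As the noise is Gaussian,
\[
 \bbe\big[Q_J^ce^{\ii vZ_J}\big]=\bbe_Ge^{-E(v,G)},\qquad
 E=J\delta\psi(v)+\delta\sum_j\psi(vw_j+\sqrt c\,\lambda_j)+\frac{\varrho^2v^2}k+\frac{c\varrho^2|G|^2}2 .
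\]
The sum runs over the $2(k-1)$ increments inside the windows. Here $w_j\in[0,1]$ and $\lambda_j$ are the coefficients of such an increment in $Z_J$ and in $\sum_lG_l\Gamma_l$, respectively.

On $\calN_T$, $\sup|\psi-\Psi|\to0$ and the first four derivatives of $\psi$ are bounded. Also $t\asymp1$ and $u/k\to0$. Hence $\operatorname{Im}E\to0$ uniformly, and $|\partial_v^rE|\le C$ for $1\le r\le4$ and $|v|\le u$. It follows that
\[
 \big|\partial_v^r\,\bbe_Ge^{-E}\big|\le C\,\bbe_Ge^{-\operatorname{Re}E}\le2C\big|\bbe_Ge^{-E}\big|,\qquad 0\le r\le4 .
\]
For $c=1$, this gives $|\varphi_J^{(r)}/\varphi_J|\le C\le R^r$ for $r=1,2$. For $c=2$ and $v=0$, it gives $\bbe Q_J^2Z_J^{2r}\le C\bbe Q_J^2$.

To bound $|\varphi_J|$ from below, restrict the expectation to $\max_l|G_l|\le1$. There $|vw_j+\lambda_j|\le2u$, because $\ell=o(u^2)$. Since $\Psi(2u)\le\Psi(u)+C$,
\[
 |\varphi_J(v)|\ge C^{-1}\exp\big(-(2k+K)\delta\Psi(u)-\varrho^2u^2/k\big)\ge C^{-1}e^{-(3+\eta)a}.
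\]

To bound $\bbe Q_J^2$ from above, use $\Psi(v)\ge(2/\kappa)\log|v|-C$ and $\sum_{j=1}^{\ell-1}\log(\min(j,\ell-j)/\ell)\ge-C\ell$. Let $\epsilon=2\delta(\ell-1)/\kappa$, which is at most $1/2$ by the choice of $N$. Then
\[
 \bbe Q_J^2\le C\Big(\bbe\,|\sqrt\ell\,G_1|^{-\epsilon}\Big)^{2N}\le C\ell^{-N\epsilon}=e^{-(2+o(1))a},
\]
because $N\epsilon\sim2t/\kappa$ and $\log\ell\sim2\log u\sim\kappa\Psi(u)$.

Thus Lemma \ref{Risk} applies with $\sqrt{b_1}/b_0\le e^{(2+\eta+o(1))a}$. The result follows because $A(u)\sim\sqrt2\,a$ in the VG model. \hfill$\Box$

\subsection{Proof of Theorem \ref{Filter}}

We use the following form of Harris' inequality (\cite{Harris}; see also \cite{EPW}). \emph{If $\xi$ has independent real coordinates, and $F$ and $G$ are bounded functions that are respectively nonincreasing and nondecreasing in each coordinate, then $\bbe[F(\xi)G(\xi)]\le\bbe F(\xi)\,\bbe G(\xi)$.}

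Let $\xi_j=\bar\tau_{j\delta}-\bar\tau_{(j-1)\delta}$ for $1\le j\le k$, and let $|\xi|=\sum_j\xi_j$.

\medskip\noindent\emph{Step 1: the size of the clock.}
For $0\le x\le1$ we have $x\le2(1-e^{-x})$ and $e^x-1\le2x$. The jumps of $\bar\tau$ are at most $\zeta$, and $\sqrt{2/\zeta}\le u$. Therefore,
\[
 \bbe|\xi|\le2k\delta\zeta\,\bar\Psi\big(\sqrt{2/\zeta}\big)\le C\zeta a,\qquad\bbe e^{|\xi|/\zeta}\le e^{2\bbe|\xi|/\zeta}\le e^{Ca}.
\]
Hence there is a constant $C_1$ such that $x_*:=C_1\zeta a$ satisfies
\begin{equation}\label{Size}
 \bbp(|\xi|>x_*)\le e^{-6a},\qquad k(x_*+\bbe|\xi|)/\varrho^2\le C .
\end{equation}
The second bound uses $k_ua=\varrho^2u^2$. Conditioning on $\xi$, we also get
\[
 \bbp\big(|S_k|>a^2/(4u)\big)\le e^{-6a}+2e^{-a^3/C},
\]
which proves the last assertion of the theorem.

\medskip\noindent\emph{Step 2: the conditionally Gaussian model.}
Given $\xi$, the vector $S=(S_1,\dots,S_k)$ is centered normal, with covariance $\Sigma_{jl}=\xi_1+\dots+\xi_{j\wedge l}$. The conditional density of $y=S+\varepsilon$ is a constant times $\Lambda(\xi)G_y(\xi)$, where
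\[
 \Lambda=\det(I+\Sigma/\varrho^2)^{-1/2},\qquad G_y=\exp\big(-\tfrac12y^{\top}(\Sigma+\varrho^2I)^{-1}y\big).
\]
The matrix $\Sigma$ increases with each $\xi_j$ in the order of quadratic forms. So $G_y$ is nondecreasing in each $\xi_j$. Moreover,
\begin{equation}\label{Det}
 \Lambda\ge e^{-\operatorname{tr}\Sigma/2\varrho^2}\ge\Lambda_0:=e^{-k|\xi|/2\varrho^2}.
\end{equation}
Given $(y,\xi)$, the variable $S_k$ is normal, with a variance $P(\xi)$ that does not depend on $y$. Hence
\[
 \big|\bbe[e^{\ii vS_k}\mid y,\xi]\big|=F_v(\xi):=e^{-v^2P(\xi)/2}.
\]
At $y=0$ the conditional mean vanishes, so Bayes' formula gives
\[
 \Lambda F_v=\bbe\big[e^{\ii vS_k}e^{-\sum_jS_j^2/2\varrho^2}\mid\xi\big].
\]
Write $e^{-S_j^2/2\varrho^2}=\bbe_ge^{\ii g_jS_j}$, with independent $g_j\sim\mathcal N(0,\varrho^{-2})$, and sum by parts. We obtain
\begin{equation}\label{Dual}
 \Lambda F_v=\bbe_g\exp\Big(-\frac12\sum_{j=1}^k\xi_j\big(v+g_j+\dots+g_k\big)^2\Big).
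\end{equation}
In particular, $\Lambda F_v$ is nonincreasing in each $\xi_j$.

\medskip\noindent\emph{Step 3: removing the data.}
Fix $y$, and let $\tilde\bbe$ denote expectation under the law of $\xi$ tilted by $\Lambda_0/\bbe\Lambda_0$. The coordinates of $\xi$ remain independent under this law. By (\ref{Size}), $\Lambda_0$ is bounded below by a constant on $\{|\xi|\le x_*\}$. By (\ref{Size}) and Jensen's inequality, so is $\bbe\Lambda_0$. Using (\ref{Det}) and then Harris' inequality,
\[
 \bbe\big[F_v1_{\{|\xi|\le x_*\}}\mid y\big]=\frac{\bbe[\Lambda F_vG_y1_{\{|\xi|\le x_*\}}]}{\bbe[\Lambda G_y]}
 \le C\,\frac{\tilde\bbe[\Lambda F_vG_y]}{\tilde\bbe[G_y]}\le C\,\tilde\bbe[\Lambda F_v]\le C\,\bbe[\Lambda F_v].
\]
The last expression does not depend on $y$. Since $|\bbe[e^{\ii vS_k}\mid y]|\le\bbe[F_v\mid y]$, we conclude that
\begin{equation}\label{G1}
 \bbe\big|\bbe[e^{\ii vS_k}\mid\calY]\big|^2\le2e^{-6a}+C\big(\bbe[\Lambda F_v]\big)^2 .
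\end{equation}
When the clock is also given, $F_v^2=F_{\sqrt2v}$ and (\ref{Size})--(\ref{Det}) yield directly
\begin{equation}\label{G2}
 \bbe\big|\bbe[e^{\ii vS_k}\mid\calY,\bar\tau]\big|^2=\bbe F_{\sqrt2v}\le e^{-6a}+C\,\bbe[\Lambda F_{\sqrt2v}].
\end{equation}

\medskip\noindent\emph{Step 4: the Feynman--Kac expectation.}
Let $u_*\in\{u,\sqrt2u\}$. By symmetry, it suffices to consider $v\ge u_*$. Averaging (\ref{Dual}) over $\xi$ gives
\[
 \bbe[\Lambda F_v]=\bbe\exp\Big(-\delta\sum_{j=1}^k\bar\Psi(B_j)\Big),
\]
where $B$ is a Brownian motion started at $v$, with variance $\varrho^{-2}$ per unit time. For $0\le l\le N-1$, let $\varsigma_l$ be the hitting time of $x_l=u_*(1-l/N)$. Before time $\varsigma_l$ we have $B>x_l$, and so $\bar\Psi(B)\ge(1-1/N)\Psi(x_l)$ by (\ref{Clock}).

On $\{\varsigma_{N-1}>k\}$, we have $\delta\sum_j\bar\Psi(B_j)\ge k\delta\Psi(u)/(2N^2)\ge6a$. On the complement, the interval $(\varsigma_{l-1},\varsigma_l)$ contains at least $\varsigma_l-\varsigma_{l-1}-1$ of the integers $1,\dots,k$. Thus
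\[
 \delta\sum_{j=1}^k\bar\Psi(B_j)\ge(1-1/N)\,\delta\sum_{l=1}^{N-1}\Psi(x_l)(\varsigma_l-\varsigma_{l-1})-N\delta\Psi(u_*),
\]
and the last term tends to $0$. The differences $\varsigma_l-\varsigma_{l-1}$ are independent, with Laplace transform $\lambda\mapsto\exp(-\varrho(u_*/N)\sqrt{2\lambda})$. By monotonicity of $\Psi$ and (\ref{Scaling}),
\[
 \sum_{l=1}^{N-1}\frac{\varrho u_*}N\sqrt{2\delta\Psi(x_l)}\ge(1-2/N)A(u_*).
\]
Since $3/N\le\eta/2$ and $A(u_*)\le3a$, it follows that, for large $T$,
\[
 \bbe[\Lambda F_v]\le e^{-6a}+2e^{-(1-3/N)A(u_*)}\le3e^{-(1-\eta/2)A(u_*)} .
\]
Inserting this into (\ref{G1}) with $u_*=u$ proves (\ref{F1}), because $a\to\infty$. Inserting it into (\ref{G2}) with $u_*=\sqrt2u$ proves (\ref{F2}), because $A(\sqrt2u)\ge\sqrt2A(u)$. \hfill$\Box$

\subsection{A bound on the Hellinger distance}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following standard properties. The distance $H$ dominates the total variation distance, and it can only increase when further variables are revealed. Its square is subadditive over products. If a revealed variable has the same law under both measures, then $H^2$ is the mean of the conditional $H^2$.

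Fix a smooth, even, nonzero function $\vartheta:\bbr\to[0,1]$, supported in $[-1,1]$, with $|\mathcal F\vartheta(x)|\le Ce^{-|x|^{2/3}}$. For instance, take a multiple of the density of $\sum_jj^{-5/4}U_j/5$, where the $U_j$ are independent and uniform on $[-1,1]$.

\begin{lmma}\label{Hell}
Let $\eta$, $u$, $k$ and $\bar\tau$ be as in Theorem \ref{Filter}, and let $S$ denote the process $W(\bar\tau)$. Put
\[
 \omega=a^2/u,\qquad h(x)=\vartheta(x/\omega)\sin((1+\eta)ux),\qquad I=1_{[-2\omega,2\omega]} .
\]
Fix $c_0>0$, and let $0<\beta\le c_0$ and $x_0\in\bbr$. Let $X^\pm=S+X'+V^\pm$, where $V^\pm$ is a compound Poisson process with L\'evy density $(c_0I\pm\beta h)(\cdot-x_0)$, independent of $(S,\bar\tau,X')$. Suppose that either
\begin{enumerate}
\item[(I)] $X'$ is independent of $S$, and $c=4$; or
\item[(II)] $X'$ is conditionally independent of $S$ given $\bar\tau$, and $c=2\sqrt2$.
\end{enumerate}
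Then the laws $P^\pm$ of the observations of $X^\pm$ with $\mathcal N(0,\varrho^2)$ noise satisfy
\[
 H^2(P^+,P^-)\le C\beta^2\omega\big(Te^{-c(1-\eta)A(u)}+a\big).
\]
\end{lmma}

\noindent\textbf{Proof.} Since $h$ is odd, the jumps of $V^\pm$ arrive at the same rate $\lambda=4c_0\omega$ under both signs. After subtracting $x_0$, their sizes have the densities $q_\pm=(c_0I\pm\beta h)/\lambda$. Reveal the jump times of $V^\pm$ and the process $X'$. In case (II), reveal also $\bar\tau$. Then $X'$ can be subtracted from the data and dropped.

\medskip\noindent\emph{Step 1: reduction to a single jump.}
Divide the time axis into consecutive blocks of $k+1$ sampling intervals. Form four groups: one consists of the first block, and the other three consist of the remaining blocks, sorted by their index modulo $3$. We pass from $P^-$ to $P^+$ in four steps, each of which changes the law of the jump sizes in one group. By the triangle inequality, it suffices to bound each step. In each step we reveal and subtract the jumps in the other groups.

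For the first block, we reveal all the sizes. Since $H^2(q_+,q_-)\le C\beta^2$, this step contributes at most $C\lambda t\beta^2\le C\beta^2\omega a$.

For any other group, join each of its blocks to the two neighboring blocks, extending the sample beyond $n$ if necessary. The resulting triples do not overlap. Reveal the value of the noiseless process at their end points. Given the jump times, the data then split into independent parts, one for each triple, and a part whose law does not depend on the sign.

Suppose that the middle block of a triple contains $j$ jumps. Change the laws of their sizes one at a time, revealing and subtracting the other $j-1$. The squared distance for this triple is then at most $j^2H_1^2$, where $H_1^2$ is any bound on the squared distance for a triple with a single jump. The number $j$ is Poisson with mean $\lambda(k+1)\delta\le Ca^3/u\to0$, so $\bbe j^2\le2\lambda(k+1)\delta$. Summing over the triples,
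\begin{equation}\label{Red}
 H^2(P^+,P^-)\le C\beta^2\omega a+CT\lambda H_1^2 .
\end{equation}

\medskip\noindent\emph{Step 2: a single jump.}
Suppose that the jump, of size $x_0+\mathsf J$, falls between the observations $i-1$ and $i$. Write $S_j$ for $S$ at time $j\delta$. The indices $i-1-k,\dots,i+k$ all lie in the triple. Reveal all the increments of $S$ over the sampling intervals of the triple, except those that make up
\[
 S^-=S_{i-1}-S_{i-1-k}\qquad\text{and}\qquad S^+=S_{i+k}-S_i .
\]
Apart from independent variables whose law does not depend on the sign, the data are then a function of $\mathsf J+S^-+S^+$ and of the two vectors
\[
 \big(S_{i-1-k+j}-S_{i-1-k}+\varepsilon_{i-1-k+j}\big)_{j=1}^k,\qquad\big(S_{i+k}-S_{i+k-j}-\varepsilon_{i+k-j}\big)_{j=1}^k .
\]
In case (II), each vector is accompanied by the corresponding increments of the clock. These are two independent copies of the filtering problem of Theorem \ref{Filter}, with targets $S^-$ and $S^+$, and they are independent of $\mathsf J$.

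Let $\pi$ be the conditional law of $S^-+S^+$ given both copies. It is the convolution of the two independent filters. Theorem \ref{Filter} therefore gives
\begin{equation}\label{Pi}
 \bbe|\mathcal F\pi(v)|^2\le e^{-c(1-\eta)A(u)}\quad(|v|\ge u),\qquad\bbe\epsilon_\pi\le4e^{-6a},
\end{equation}
where $\epsilon_\pi:=\pi(\{|x|>\omega/2\})$. The conditional density of $\mathsf J+S^-+S^+$ is $q_\pm*\pi$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, we may take
\[
 \lambda H_1^2=\frac{2\beta^2}{c_0}\,\bbe\int\frac{(h*\pi)^2}{I*\pi}.
\]
We claim that
\begin{equation}\label{Den}
 \int\frac{(h*\pi)^2}{I*\pi}\le2\|h*\pi\|^2+4\omega\epsilon_\pi .
\end{equation}
Since $|h|\le I$, the integrand is at most $|h|*\pi$, whose integral is at most $2\omega$. This proves (\ref{Den}) when $\epsilon_\pi>1/2$. If $\epsilon_\pi\le1/2$, then $I*\pi\ge1/2$ on $[-3\omega/2,3\omega/2]$, while the integral of $|h|*\pi$ outside this interval is at most $2\omega\epsilon_\pi$. So (\ref{Den}) holds in both cases.

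The function $\mathcal Fh$ is a combination of two translates of $\omega\mathcal F\vartheta(\omega\,\cdot)$, centered at $\pm(1+\eta)u$. Hence
\[
 \int_{|v|<u}|\mathcal Fh(v)|^2dv\le C\omega e^{-(\eta a^2)^{2/3}}\le C\omega e^{-6a}.
\]
By Plancherel's identity, (\ref{Pi}), (\ref{Den}) and $4A(u)\le6a$, we obtain $\lambda H_1^2\le C\beta^2\omega e^{-c(1-\eta)A(u)}$. Together with (\ref{Red}), this completes the proof. \hfill$\Box$

\subsection{Proofs of Theorems \ref{Main} and \ref{Local}}

\noindent\textbf{Upper bounds.}
Apply Proposition \ref{Upper} with $u=u_T/(1+7\eta)$. By (\ref{Scaling}) and (\ref{uT}), the last term in (\ref{UB}) is at most
\[
 Cu_T^{-s}\exp\Big(-\frac{2\eta}{1+7\eta}A(u_T)\Big).
\]
This is always $O(u_T^{-s})$, and it is $o(u_T^{-s})$ if $A(u_T)\to\infty$. Letting $\eta\to0$ gives the upper bounds in Theorem \ref{Main}. Since $\calN_T\subset\calC$ for large $M$, it also gives those in Theorem \ref{Local}(a) and (b).

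For part (c), apply Proposition \ref{UpperVG} with $u=\sqrt2u_T/(1+7\eta)$. As $\Psi$ is slowly varying, $A(u)\sim\sqrt2A(u_T)/(1+7\eta)$. The stochastic term is again $o(u_T^{-s})$, and letting $\eta\to0$ gives $\limsup\rho_T\le2^{-s}$.

\medskip\noindent\textbf{Lower bounds when $A(u_T)\to\infty$.}
Fix $\eta\in(0,1/3]$ and put $N=\lceil6/\eta\rceil$. In each case we take a base process of the form $S+X'+V$. Here $S=W(\bar\tau)$ is as in Theorem \ref{Filter}, and $X'$ satisfies (I) or (II) of Lemma \ref{Hell}. The process $V$ is compound Poisson and independent of the rest, and its L\'evy density is at least a constant $2c_0>0$ on $D$. We set
\[
 u=(1+3\eta)u_T\ \text{ in case (I)},\qquad u=\sqrt2(1+3\eta)u_T\ \text{ in case (II)}.
\]

\smallskip\noindent\emph{Base process for Theorem \ref{Main}.}
Obtain $\bar\tau$ from $\tau$ by replacing each jump $y$ with $y\wedge\zeta$. Since $1-e^{-x(y\wedge\zeta)}\ge(1-e^{-x\zeta})(1-e^{-xy})$ for $x\ge0$,
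\begin{equation}\label{Cap}
 (1-e^{-v^2\zeta/2})\Psi(v)\le\bar\Psi(v)\le\Psi(v).
\end{equation}
So (\ref{Clock}) holds if $z$ is large. Take $X'=0$, which is case (I). Let $V$ have a smooth L\'evy density, compactly supported away from $0$ and positive on $D$.

As $\zeta\to0$, the variance of $W(\bar\tau_1)$ tends to $d\le2\Psi(1)<M$, and its fourth cumulant tends to $0$. On compact sets away from $0$, each derivative of its L\'evy density is bounded by $C\int(y\wedge\zeta)\,\Pi(dy)$, which also tends to $0$. Multiply the L\'evy density of $V$ by a small enough constant. The base process then satisfies (i)--(iii) with $f=0$ and with a constant smaller than $M$.

\smallskip\noindent\emph{Base process for Theorem \ref{Local}(b).}
Obtain $\bar\tau$ by deleting the jumps of $\tau$ that exceed $\zeta$. Then $X^0$ has the law of $S+V$, where $V$ is the compound Poisson process generated by the deleted jumps. Its L\'evy density increases as $\zeta$ decreases, so it is bounded below on $D$. This is case (I), with $X'=0$. Moreover,
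\[
 0\le\Psi-\bar\Psi\le\Pi((\zeta,\infty))\le2\Psi\big(u\sqrt{2/z}\big)\sim2(2/z)^{\alpha/2}\Psi(u).
\]
Since $\Psi(v)\ge\Psi(u)/N^2$ for $v\ge u/N$, condition (\ref{Clock}) holds if $z$ is large.

\smallskip\noindent\emph{Base process for Theorem \ref{Local}(a) and (c).}
Choose $y_0$ with $\Pi((y_0,\infty))>0$, and let $V$ be generated by the jumps of $\tau$ that exceed $y_0$. Let $\tau'$ be $\tau$ with these jumps deleted, and obtain $\bar\tau$ by capping the jumps of $\tau'$ at $\zeta$. The deletion changes $\Psi$ by a bounded amount. So (\ref{Cap}), applied to $\tau'$, gives (\ref{Clock}) for large $z$ and $T$. Let $X'=W'(\tau'-\bar\tau)$, with an independent Brownian motion $W'$. Then $X^0$ has the law of $S+X'+V$, and we are in case (II).

\smallskip\noindent\emph{The perturbations.}
We use Assouad's method (see \cite{Tsybakov}). Let $\omega$ and $h$ be as in Lemma \ref{Hell}, and note that $\omega\to0$. Place $\lfloor|D|/(4\omega)\rfloor$ nonoverlapping cells $[x_j-2\omega,x_j+2\omega]$ in $D$. For signs $\theta_j=\pm1$, add $\beta\sum_j\theta_jh(x-x_j)$ to the L\'evy density of $V$, and let $P_\theta$ be the law of the observations with Gaussian noise. This adds to $m$ the function
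\[
 f_\theta=\sum_j\theta_jf_j,\qquad f_j(x)=\beta x^2h(x-x_j).
\]
The norm $\|f_\theta\|$ does not depend on $\theta$, and it is of order $\beta$. Choose $\beta$ so that
\[
 \|f_\theta\|=(1-\eta)L\,((1+\eta)u)^{-s}.
\]
Then $\beta\asymp u^{-s}$.

Let $r=\lceil s\rceil$. In the $r$th derivative of $f_j$, the terms in which a derivative falls on $x^2\vartheta((x-x_j)/\omega)$ are of relative order $1/(u\omega)=a^{-2}\to0$. Replacing the sine by a cosine changes $\|f_j\|$ by a factor $1+O(a^{-2})$. Hence $|f_\theta|_r=(1+o(1))((1+\eta)u)^r\|f_\theta\|$. By H\"older's inequality,
\[
 |f_\theta|_s\le\|f_\theta\|^{1-s/r}|f_\theta|_r^{s/r}\le L
\]
for large $T$. Also $\|f_\theta\|_\infty=O(u_T^{-s})$. Thus all the perturbed processes belong to $\calC$ or to $\calN_T$, as required.

Suppose that $\theta$ and $\theta'$ differ only in the $j$th sign. Separate from $V$ the compound Poisson part with density $(c_0I\pm\beta h)(\cdot-x_j)$. The remaining density is nonnegative and is common to both hypotheses, so this remainder can be included in $X'$. Lemma \ref{Hell} applies. In both cases (I) and (II), (\ref{Scaling}) gives
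\[
 c(1-\eta)A(u)\ge4(1-\eta)(1+3\eta)A(u_T)\ge4(1+\eta)A(u_T).
\]
Since $\beta^2\omega\le Ca^2u_T^{-2s-1}$, $Tu_T^{-2s-1}=e^{4A(u_T)}$ and $a\asymp A(u_T)$, we get
\[
 H^2(P_\theta,P_{\theta'})\le Ca^2e^{-4\eta A(u_T)}+Ca^3u_T^{-2s-1}\longrightarrow0,
\]
uniformly in $\theta$ and $j$.

For any estimator, let $z_j$ be the coefficient of $f_j$ in the projection of $\hat m-m_{\rm base}$ onto the orthogonal functions $f_j$. The loss is at least $\sum_j\|f_j\|^2(z_j-\theta_j)^2$. Since $(z-1)^2+(z+1)^2\ge2$, averaging over $\theta$ shows that the minimax risk is at least
\begin{equation}\label{Assouad}
 \|f_\theta\|^2\Big(1-\max H(P_\theta,P_{\theta'})\Big),
\end{equation}
where the maximum is over pairs that differ in one sign. Letting $T\to\infty$ and then $\eta\to0$ gives the lower bound $(1+o(1))L^2u_T^{-2s}$ in case (I), and $(1+o(1))2^{-s}L^2u_T^{-2s}$ in case (II). This completes the proof of Theorem \ref{Local} and of the second assertion of Theorem \ref{Main}.

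\medskip\noindent\textbf{Lower bound when $A(u_T)$ is bounded.}
Use the base process for Theorem \ref{Main}, now with $u=u_T$ and $z=2$. Take $\omega=1/u$, $h(x)=\vartheta(ux)\sin(ux)$ and $\beta=\epsilon u^{-s}$, for a small constant $\epsilon>0$. The same interpolation gives $|f_\theta|_s\le C\epsilon\le L$, and $\|f_\theta\|\asymp\epsilon u^{-s}$. Revealing all the jumps of $V$,
\[
 H^2(P_\theta,P_{\theta'})\le CT\beta^2\omega=C\epsilon^2e^{4A(u_T)}\le1/4
\]
if $\epsilon$ is small enough. By (\ref{Assouad}), $\calR_T(\calC)\ge u_T^{-2s}/C$.

Every subsequence has a further subsequence along which $A(u_T)$ is either bounded or tends to infinity. Hence $\liminf u_T^{2s}\calR_T(\calC)>0$ in general, which completes the proof of Theorem \ref{Main}. \hfill$\Box$

\end{document}
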